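# Debiased and Thresholded Ridge Regression: A Short Proof of Gaussian Approximation and Bootstrap Validity

Claude

*Autonomous unpublished manuscript*

## Abstract

Zhang and Politis proved that the largest normalized error of debiased and thresholded ridge regression, over a growing number of linear combinations, is close in distribution to a Gaussian maximum. They also proved that a bootstrap reproduces this distribution. We give a short, self-contained proof of both results. Instead of smoothing an indicator function, we compare the convex functions $x\mapsto \mathbf E\max(U,x)$. One lemma, proved with an independent copy and Jensen's inequality, turns this comparison into a comparison of distribution functions. It handles the non-Gaussian errors, the bias and the estimated variance together. The theorems are obtained at full strength, and the original rank condition is not needed.

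## 1 Introduction

Consider the linear model $y=X\beta+\epsilon$ with $n$ observations and $p$ parameters, where $p$ may exceed $n$. Ridge regression has a closed form, but it is biased and does not select variables. Shao and Deng [2] added thresholding, Bühlmann [3] corrected the bias with the Lasso, and Lopes [4] studied a residual bootstrap. Zhang and Politis [1] combined debiasing with thresholding and constructed simultaneous confidence regions for $\gamma=M\beta$. Their main result is a Gaussian approximation theorem [1, Theorem 2], accompanied by its bootstrap version [1, Theorem 3]. Later papers treat dependent errors [5] and other spectral estimators [6].

The proof in [1] follows the method of Chernozhukov, Chetverikov and Kato [7]. Three tasks account for much of its length.

1. **Smoothing an indicator.** A smooth cutoff is composed with a smooth maximum, and three orders of derivatives of the composition are bounded. Chernozhukov, Chetverikov, Kato and Koike [12] and He and Cheng [13] obtain sharp rates with a logistic smoothing of the indicator, by considerably longer arguments.

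2. **Bounding the density of a Gaussian maximum.** This step is imported in [1] from [8]. An alternative is Nazarov's inequality [9, 10]. The shortest proof we know is that of Chernozhukov and Koike [11, Theorem 1]. They smooth the maximum, integrate by parts, exclude ties, and then remove two smoothings by successive limits.

3. **Transferring the result to the estimator.** The bias, the bootstrap bias and the estimated variance are each handled in [1] by separate estimates of probabilities.

Inserting [11] into the existing proof shortens the second task and leaves the other two. Our approach is to work with the *stop-loss distance*
$$
\Delta(U,V)=\sup_{x\in\mathbb R}\big|\mathbf E(U\vee x)-\mathbf E(V\vee x)\big|,\qquad u\vee x=\max(u,x). \tag{1}
$$
If $U$ is a maximum of linear forms, then $U\vee x$ is a maximum with one more term. So no indicator has to be smoothed, and the first task disappears. In place of the second we need only a bound on a second difference of $\mathbf E(G\vee x)$, where $G$ is the Gaussian maximum. This takes a few lines and uses no derivatives or limits. The third task reduces to the inequality $\Delta(U,V)\le\mathbf E|U-V|$. We also write the ridge bias as a small shift of the error vector, so that one identity serves both the sample and the bootstrap.

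Several ingredients are known. The stop-loss distance comes from risk theory; see Rachev and Rüschendorf [14]. Passing from distances of this type to the Kolmogorov distance is classical when a density bound is available; see Gaunt and Li [15]. Lemma 1 is standard, its first part being a consequence of Whittle's inequality [18]. Lemma 3 is Lindeberg's method [16] applied to a smooth maximum, as in Chatterjee [17]. The second difference bound is an averaged form of anti-concentration and also follows from [11]. Splitting a Gaussian vector into independent copies is a familiar device, used for example in [19], and anti-concentration for sums is derived by resampling a summand in [20] and [13, Lemma 3.1]. Our contribution is the direct proof of Lemma 2 and the organization of the whole argument around (1).

Section 2 gives the notation and assumptions, and Section 3 states three lemmas. Sections 4 and 5 contain the theorems, numbered as in [1], and Section 6 concludes. The remaining proofs are in the appendix. No result from the references is used in any proof.

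## 2 Preliminary

Let the fixed $n\times p$ design have rank $r$ and thin singular value decomposition $X=P\Lambda Q^\top$, with singular values $\lambda_1\ge\dots\ge\lambda_r>0$. Put $\theta=QQ^\top\beta$ and $\theta_\perp=\beta-\theta$, so that $X\beta=X\theta$. The target is $\gamma=M\beta$, where $M$ has rows $M_1,\dots,M_{p_1}$. The operator norm is written $\|\cdot\|$.

For a ridge parameter $\rho_n>0$, the debiased estimator of [1] is
$$
\tilde\theta=\big(I_p+\rho_nQ(\Lambda^2+\rho_nI_r)^{-1}Q^\top\big)(X^\top X+\rho_nI_p)^{-1}X^\top y=Ay,
$$
where
$$
A=Q\,\mathrm{diag}(d_k)\,P^\top,\qquad d_k=\frac{\lambda_k}{\lambda_k^2+\rho_n}+\frac{\rho_n\lambda_k}{(\lambda_k^2+\rho_n)^2}.
$$

Fix a threshold $b_n>0$, and let $\mathcal N(z)=\{j:|z_j|>b_n\}$ for $z\in\mathbb R^p$. For $S\subset\{1,\dots,p\}$, let $J_S$ be the diagonal matrix that sets the coordinates outside $S$ to zero, and let
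$$
\tau_i(S)=\big(\|M_iJ_SA\|_2^2+1/n\big)^{1/2}.
$$
We abbreviate $\mathcal N=\mathcal N(\theta)$, $J=J_{\mathcal N}$ and $\tau_i=\tau_i(\mathcal N)$. The estimators and the statistic of interest are
$$
\hat{\mathcal N}=\mathcal N(\tilde\theta),\quad \hat\theta=J_{\hat{\mathcal N}}\tilde\theta,\quad \hat\gamma=M\hat\theta,\quad \hat\sigma^2=\frac1n\|y-X\hat\theta\|_2^2,\quad W=\max_{i\le p_1}\frac{|\hat\gamma_i-\gamma_i|}{\tau_i(\hat{\mathcal N})}.
$$

Write $MJQ=(c_{ik})$, and let $\mathcal M$ index its nonzero rows. The rows of $MJA$ outside $\mathcal M$ vanish. Let $T=(t_{il})$ be the $|\mathcal M|\times n$ matrix with rows $M_iJA/\tau_i$, $i\in\mathcal M$. With $\sigma^2=\mathbf E\epsilon_1^2$, take $\xi\sim N(0,\sigma^2I_n)$ independent of $\epsilon$, and set
$$
H(x)=\mathrm{Prob}(\|T\xi\|_\infty\le x),\qquad c_{1-\alpha}=\inf\{x:H(x)\ge1-\alpha\}.
$$
Since $P^\top\xi\sim N(0,\sigma^2I_r)$, this is the function $H$ of [1].

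**Assumptions** (those of [1])

1) $c_\lambda n^\eta\le\lambda_r\le\lambda_1\le C_\lambda\sqrt n$, with constants $c_\lambda,C_\lambda>0$ and $0<\eta\le1/2$. Also $\|\theta\|_2=O(n^{\alpha_\theta})$ with $0<\alpha_\theta<3\eta$.

2) $\rho_n=O(n^{2\eta-\delta})$ with $(\eta+\alpha_\theta)/2<\delta<2\eta$.

3) The errors are i.i.d. from a fixed distribution with mean $0$, variance $\sigma^2>0$ and $\mathbf E|\epsilon_1|^m<\infty$ for some $m>4$.

4) $p=O(n^{\alpha_p})$ and $b_n=C_bn^{-\nu_b}$, where $\alpha_p\ge0$, $C_b,\nu_b>0$ and $\nu_b+\alpha_p/m<\eta$. For a constant $0<c_b<1$, each $j$ has $|\theta_j|\le c_bb_n$ or $|\theta_j|\ge b_n/c_b$.

5) $1\le|\mathcal M|=O(n^{\alpha_{\mathcal M}})$ with $\alpha_{\mathcal M}<m\eta$. There are constants with $0<c_{\mathcal M}<\sum_kc_{ik}^2\le C_{\mathcal M}$ for all $i\in\mathcal M$. Moreover,
$$
\|M(I_p-J)\theta\|_\infty+\|M\theta_\perp\|_\infty=o\big((n\log n)^{-1/2}\big). \tag{2}
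$$

6) For some $0<\alpha_\sigma\le\eta$, both $n^{-\nu_b}\sum_{j\notin\mathcal N}|\theta_j|$ and $n^{-\eta}\sqrt{|\mathcal N|}$ are $O(n^{-\alpha_\sigma})$.

7) The matrix $(c_{ik})_{i\in\mathcal M,\,k\le r}$ has rank $|\mathcal M|$, and $t_*=\max_{i,l}|t_{il}|$ satisfies one of the following:

- 7.1) $t_*=o\big(\min(n^{(\alpha_\sigma-1)/2},n^{-1/3})\log^{-3/2}n\big)$;
- 7.2) $\alpha_\sigma<1/2$, $|\mathcal M|=o(n^{\alpha_\sigma}\log^{-3}n)$ and $t_*=O(n^{-\alpha_\sigma}\log^{-3/2}n)$.

We use only the following consequence of 7). For a matrix $\Gamma$ with $n$ columns, let $L(\Gamma)=\sum_{l=1}^n\max_i|\Gamma_{il}|^3$.

7′) $L(T)=o(\log^{-7/2}n)$.

**Remark 1.** The rows of $T$ have Euclidean norm at most $1$. Hence $L(T)\le nt_*^3$ and $L(T)\le t_*\sum_{i,l}t_{il}^2\le t_*|\mathcal M|$. The first bound is $o(\log^{-9/2}n)$ under 7.1), and so is the second under 7.2). Thus 7) implies 7′).

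**Remark 2.** Conditions (2) and 6) are stated as in displays (9) and (10) of the April 2021 revision of [1]. These are also the forms used by the proofs in the September 2020 version; see its displays (83), (87) and (89). Appendix B shows that Theorem 2 would be false with $O$ in place of $o$ in (2).

## 3 Three lemmas

In this section $\Gamma$ is a deterministic $K\times n$ matrix, $\epsilon$ satisfies assumption 3), and $\xi\sim N(0,\sigma^2I_n)$. The first lemma collects two standard bounds.

**Lemma 1.** *If every row of $\Gamma$ has Euclidean norm at most $a$, then*
$$
\mathbf E\|\Gamma\epsilon\|_\infty^m\le C_mKa^m\,\mathbf E|\epsilon_1|^m,\qquad \mathbf E\|\Gamma\xi\|_\infty\le a\sigma\sqrt{2\log(2K)},
$$
*where $C_m$ depends only on $m$.*

*Proof.* Let $\epsilon'$ be an independent copy of $\epsilon$, let $w=\epsilon-\epsilon'$, and let $g\sim N(0,I_n)$ be independent of both. We have $\mathbf E(|g_l|w_l\mid\epsilon)=\sqrt{2/\pi}\,\epsilon_l$, and by symmetry $(|g_l|w_l)_l$ has the law of $(g_lw_l)_l$. For a unit vector $v$, two applications of Jensen's inequality give
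$$
\Big(\frac2\pi\Big)^{m/2}\mathbf E|v^\top\epsilon|^m\le\mathbf E\Big|\sum_lv_lg_lw_l\Big|^m=\mathbf E|g_1|^m\,\mathbf E\Big(\sum_lv_l^2w_l^2\Big)^{m/2}\le\mathbf E|g_1|^m\,\mathbf E|w_1|^m.
$$
Use $\mathbf E|w_1|^m\le2^m\mathbf E|\epsilon_1|^m$, rescale, and sum over the rows. For the second bound, take logarithms in $\exp(t\,\mathbf E\|\Gamma\xi\|_\infty)\le2K\exp(t^2a^2\sigma^2/2)$ and optimize over $t>0$. ∎

The distance (1) depends only on the two laws and satisfies the triangle inequality. Since $u\mapsto u\vee x$ is 1-Lipschitz,
$$
\Delta(U,V)\le\mathbf E|U-V|. \tag{3}
$$
The second lemma is the central step. It leads from $\Delta$ back to distribution functions.

**Lemma 2.** *Let $Z$ be a centered Gaussian vector in $\mathbb R^K$ with $\mathbf E|Z_i|\ge c>0$ for all $i$, and let $G=\|Z\|_\infty$. For every integrable random variable $U$,*
$$
\sup_x|\mathrm{Prob}(U\le x)-\mathrm{Prob}(G\le x)|\le\frac3c\sqrt{\mathbf EG\cdot\Delta(U,G)}.
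$$

The variances of the $Z_i$ may differ, and their covariance matrix may be singular. The third lemma bounds the cost of making the errors Gaussian.

**Lemma 3.** *With $\mu=\mathbf E|\epsilon_1|^3$,*
$$
\Delta\big(\|\Gamma\epsilon\|_\infty,\|\Gamma\xi\|_\infty\big)\le2\big(\mu\,L(\Gamma)\log^2(2K+1)\big)^{1/3}.
$$

## 4 Consistency and Gaussian approximation for the estimator

The algebra of the estimator is contained in the identity
$$
\frac1{d_k}=\lambda_k+e_k,\qquad e_k=\frac{\rho_n^2}{\lambda_k(\lambda_k^2+2\rho_n)}\le\frac{\rho_n^2}{\lambda_r^3}.
$$
With $R=P\,\mathrm{diag}(e_k)\,Q^\top$, it gives $A(X+R)=QQ^\top$. Therefore, for all $z\in\mathbb R^p$ and $w\in\mathbb R^n$,
$$
A(Xz+w)+(I_p-QQ^\top)z=z+A(w-Rz). \tag{4}
$$
In particular $\tilde\theta=\theta+A(\epsilon-R\theta)$, so the bias acts as a shift of the errors by $-R\theta$.

Put $\kappa=2\delta-\eta-\alpha_\theta>0$. Assumptions 1) and 2) give
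$$
\|A\|=O(n^{-\eta}),\qquad\|R\|=O(n^{-\alpha_\theta-\kappa}),\qquad\|R\theta\|_2=O(n^{-\kappa}),\qquad\min_kd_k\ge\frac1{2C_\lambda\sqrt n}, \tag{5}
$$
the last for large $n$.

**Theorem 1.**

1. *Under assumptions 1) to 5),*
$$
\mathrm{Prob}(\hat{\mathcal N}\ne\mathcal N)=O(n^{\alpha_p+m\nu_b-m\eta})=o(1),\qquad\|\hat\gamma-\gamma\|_\infty=O_p(|\mathcal M|^{1/m}n^{-\eta}).
$$
2. *Under assumptions 1) to 6), $\|\hat\theta-\theta\|_2=o_p(1)$ and $\hat\sigma^2-\sigma^2=O_p(n^{-\alpha_\sigma})$.*

The main theorem follows.

**Theorem 2.** *Under assumptions 1) to 5) and 7′), and hence under assumptions 1) to 7),*
$$
\sup_{x\in\mathbb R}|\mathrm{Prob}(W\le x)-H(x)|\to0
\qquad\text{and}\qquad
\sup_{0<\alpha<1}|\mathrm{Prob}(W\le c_{1-\alpha})-(1-\alpha)|\to0.
$$

**Remark 3.** For the linear statistic $\|T\epsilon\|_\infty$, Lemmas 2 and 3 give an error of order $(L(T)\log^{7/2}n)^{1/6}$. The much deeper bound [13, Corollary 1.3] gives the exponent $1/3$ instead of $1/6$. Both bounds tend to zero under 7′), which is all that Theorem 2 requires.

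## 5 Bootstrap inference for linear combinations

The quantile $c_{1-\alpha}$ depends on the unknown $\mathcal N$ and $\sigma$. Zhang and Politis estimate it as follows. Write $\mathrm{Prob}^*$ and $\mathbf E^*$ for probability and expectation given $y$.

**Algorithm 1** (from [1])

1. Given $y$, draw $\epsilon^*\sim N(0,\hat\sigma^2I_n)$ and form $\tilde\theta^*=A(X\hat\theta+\epsilon^*)+(I_p-QQ^\top)\hat\theta$.
2. Set $\hat{\mathcal N}^*=\mathcal N(\tilde\theta^*)$, $\hat\theta^*=J_{\hat{\mathcal N}^*}\tilde\theta^*$ and $W^*=\max_{i\le p_1}|M_i(\hat\theta^*-\hat\theta)|/\tau_i(\hat{\mathcal N}^*)$.
3. Let $c^*_{1-\alpha}$ be the $1-\alpha$ quantile of $H^*(x)=\mathrm{Prob}^*(W^*\le x)$. The confidence region consists of those $\gamma$ for which $W\le c^*_{1-\alpha}$.

In practice $c^*_{1-\alpha}$ is computed by simulation. As in [1], the theorem concerns the exact conditional quantile.

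**Theorem 3.** *Under assumptions 1) to 6) and 7′), and hence under assumptions 1) to 7),*
$$
\sup_{x\in\mathbb R}|H^*(x)-H(x)|=o_p(1),
$$
*and $\mathrm{Prob}(W\le c^*_{1-\alpha})\to1-\alpha$ for each $0<\alpha<1$.*

## 6 Conclusion

Theorems 2 and 3 hold for the same reason. Outside an event of vanishing probability, each statistic equals a variable within stop-loss distance $o(1/\sqrt{\log n})$ of the Gaussian maximum, and Lemma 2 shows that this is close enough. The argument removes the rank condition and replaces 7.1) and 7.2) by the single weaker condition 7′). It needs assumption 6) only for the bootstrap and the variance estimate. We have not treated the prediction theorem of [1], which is a separate result and does not rest on the Gaussian approximation.

## Appendix A: Proofs

**Proof of Lemma 2.** Let $\Pi(x)=\mathbf E(G\vee x)$, and fix $x\in\mathbb R$ and $h>0$. We first show that
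$$
\Pi(x+h)-2\Pi(x)+\Pi(x-h)\le h^2\,\mathbf EG/c^2. \tag{6}
$$

Let $Z'$ be an independent copy of $Z$, and put $s=h/c$. Let $I$ be the first index with $|Z_I|=G$, and put $Y=s\,\mathrm{sign}(Z_I)Z'_I$. Looking at coordinate $I$ shows that $\|Z+sZ'\|_\infty\ge G+Y$. Given $Z$, the variable $Y$ is symmetric and $\mathbf E(|Y|\mid Z)\ge h$.

The function $q(t)=\frac12[(G+t)\vee x]+\frac12[(G-t)\vee x]$ is even and convex, hence nondecreasing on $[0,\infty)$. Symmetry and Jensen's inequality give
$$
\mathbf E\big((G+Y)\vee x\mid Z\big)=\mathbf E\big(q(|Y|)\mid Z\big)\ge q(h)=\tfrac12[G\vee(x-h)]+\tfrac12[G\vee(x+h)].
$$
Take expectations. Since $Z+sZ'$ has the law of $\sqrt{1+s^2}\,Z$,
$$
\frac{\Pi(x-h)+\Pi(x+h)}2\le\mathbf E\big(\|Z+sZ'\|_\infty\vee x\big)=\mathbf E\big((\sqrt{1+s^2}\,G)\vee x\big)\le\Pi(x)+\frac{s^2}2\mathbf EG.
$$
This is (6).

Next, every real $u$ satisfies
$$
[u\vee x]-[u\vee(x-h)]\le h\mathbf 1_{u\le x}\le[u\vee(x+h)]-[u\vee x].
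$$
Putting $u=G$ and taking expectations shows that $h\,\mathrm{Prob}(G\le x)$ lies in the interval
$$
\big[\Pi(x)-\Pi(x-h),\ \Pi(x+h)-\Pi(x)\big].
$$
Putting $u=U$ shows that $h\,\mathrm{Prob}(U\le x)$ lies within $2\Delta(U,G)$ of the same interval. Its length is bounded by (6), so
$$
|\mathrm{Prob}(U\le x)-\mathrm{Prob}(G\le x)|\le\frac{h\,\mathbf EG}{c^2}+\frac{2\Delta(U,G)}h.
$$
The infimum over $h>0$ is $c^{-1}\sqrt{8\,\mathbf EG\cdot\Delta(U,G)}$. ∎

**Proof of Lemma 3.** We may assume $\Gamma\ne0$. Fix $x$, and put $\ell=\log(2K+1)$ and $a_l=\max_i|\Gamma_{il}|$. As a function of $w\in\mathbb R^n$, the quantity $\|\Gamma w\|_\infty\vee x$ is the maximum of $2K+1$ affine functions $f_j$, whose slopes satisfy $|\partial_lf_j|\le a_l$. For $t>0$, set $F=t^{-1}\log\sum_j\exp(tf_j)$. Then
$$
0\le F-\max_jf_j\le\ell/t.
$$
Give $j$ a probability proportional to $\exp(tf_j)$. Then $\partial_lF$, $t^{-1}\partial_l^2F$ and $t^{-2}\partial_l^3F$ are the mean, variance and third central moment of $\partial_lf_j$. All three are bounded, and $|\partial_l^3F|\le t^2\cdot2a_l\cdot a_l^2$.

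Take $\epsilon$ and $\xi$ independent, and replace $\epsilon_l$ by $\xi_l$ for $l=1,\dots,n$ in turn. At step $l$, expand $F$ to second order in its $l$th argument about $0$. The two Taylor polynomials have equal expectations, because $\epsilon_l$ and $\xi_l$ share their first two moments and are independent of the other arguments. So this step changes the expectation by at most
$$
\tfrac13t^2a_l^3\big(\mathbf E|\epsilon_1|^3+\mathbf E|\xi_1|^3\big)\le t^2a_l^3\mu,
$$
where we used $\mathbf E|\xi_1|^3\le2\sigma^3\le2\mu$. Summing over $l$,
$$
\big|\mathbf E(\|\Gamma\epsilon\|_\infty\vee x)-\mathbf E(\|\Gamma\xi\|_\infty\vee x)\big|\le\ell/t+t^2\mu L(\Gamma).
$$
Choose $t^3=\ell/(\mu L(\Gamma))$. ∎

**Proof of Theorem 1.** The gap in assumption 4) and the inequality $c_b+1/c_b\ge2$ imply that
$$
\mathcal N(z)=\mathcal N\quad\text{whenever}\quad\min\big(\|z-\theta\|_\infty,\ \|z-J\theta\|_\infty\big)<(1-c_b)b_n. \tag{7}
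$$
By (4), $\tilde\theta-\theta=A\epsilon-AR\theta$. By (5), $\|AR\theta\|_2=o(n^{-\eta})=o(b_n)$. Lemma 1 with $\Gamma=A$ and Markov's inequality therefore give, for each fixed $a>0$,
$$
\mathrm{Prob}\big(\|\tilde\theta-\theta\|_\infty\ge ab_n\big)=O(p\,n^{-m\eta}b_n^{-m})=O(n^{\alpha_p+m\nu_b-m\eta}). \tag{8}
$$
With (7), this bounds $\mathrm{Prob}(\hat{\mathcal N}\ne\mathcal N)$.

Put $u=JA(\epsilon-R\theta)$ and $v=(I_p-J)\theta$. On the event $\hat{\mathcal N}=\mathcal N$,
$$
\hat\theta-\theta=u-v,\qquad\hat\gamma-\gamma=MJA(\epsilon-R\theta)-M(v+\theta_\perp). \tag{9}
$$
The matrix $MJA$ has $|\mathcal M|$ nonzero rows, each of norm at most $\sqrt{C_{\mathcal M}}\,\|A\|$. The bound on $\|\hat\gamma-\gamma\|_\infty$ now follows from Lemma 1, (5) and (2).

For part 2, note that $\mathbf E\|JA\epsilon\|_2^2\le\sigma^2|\mathcal N|\,\|A\|^2$ and $\|v\|_2^2\le b_n\sum_{j\notin\mathcal N}|\theta_j|$. Assumption 6) and (5) give
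$$
\|u\|_2=O_p(n^{-\alpha_\sigma}),\qquad\|v\|_2^2=O(n^{-\alpha_\sigma}).
$$
Hence $\|\hat\theta-\theta\|_2=o_p(1)$. Since $v$ is deterministic and $\|X\|\le C_\lambda\sqrt n$, Chebyshev's inequality yields
$$
\frac{\|\epsilon+Xv\|_2^2}n=\frac{\|\epsilon\|_2^2+2\epsilon^\top Xv+\|Xv\|_2^2}n=\sigma^2+O_p(n^{-1/2})+O(n^{-\alpha_\sigma}).
$$
On $\hat{\mathcal N}=\mathcal N$, the triangle inequality shows that $\hat\sigma$ differs from $n^{-1/2}\|\epsilon+Xv\|_2$ by at most $C_\lambda\|u\|_2$. As $\alpha_\sigma\le1/2$, part 2 follows. ∎

**Proof of Theorem 2.** For $i\in\mathcal M$ and large $n$, assumption 5) and display (5) give
$$
\|M_iJA\|_2^2=\sum_kc_{ik}^2d_k^2\ge\frac{c_{\mathcal M}}{4C_\lambda^2n}.
$$
So the squared row norms of $T$ lie between $c_{\mathcal M}/(c_{\mathcal M}+4C_\lambda^2)$ and $1$. Thus Lemma 2 applies to $Z=T\xi$ with a constant $c$ independent of $n$. Put $G=\|T\xi\|_\infty$. Since $\log(2|\mathcal M|+1)=O(\log n)$, Lemma 1 gives $\mathbf EG=O(\sqrt{\log n})$. Hence there is a constant $C$ such that, for all large $n$ and all integrable $U$,
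$$
\sup_x|\mathrm{Prob}(U\le x)-H(x)|\le C\big(\sqrt{\log n}\;\Delta(U,G)\big)^{1/2}. \tag{10}
$$

By (9), on the event $\hat{\mathcal N}=\mathcal N$ the statistic $W$ equals
$$
V=\max_{i\le p_1}\frac{|M_iJA(\epsilon-R\theta)-M_i(v+\theta_\perp)|}{\tau_i}.
$$
The rows of $T$ have norm at most $1$, and $\tau_i\ge n^{-1/2}$ for all $i\le p_1$. So (5) and (2) give the deterministic bound
$$
\big|V-\|T\epsilon\|_\infty\big|\le\|R\theta\|_2+\sqrt n\,\|M(v+\theta_\perp)\|_\infty=o(1/\sqrt{\log n}).
$$
By Lemma 3 and 7′),
$$
\Delta(\|T\epsilon\|_\infty,G)=O\big((L(T)\log^2n)^{1/3}\big)=o(1/\sqrt{\log n}).
$$
Now (3) and the triangle inequality give $\Delta(V,G)=o(1/\sqrt{\log n})$. Apply (10) with $U=V$. Since $\mathrm{Prob}(W\ne V)\to0$, the first assertion follows.

Each coordinate of $T\xi$ is a nondegenerate normal variable, so $G$ has no atoms. Therefore $H(c_{1-\alpha})=1-\alpha$ for all $0<\alpha<1$, and the second assertion follows from the first. ∎

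**Proof of Theorem 3.** Realize the bootstrap errors as $\epsilon^*=(\hat\sigma/\sigma)\xi$. The symbols $o_p$ and $O_p$ refer to the joint law of $(\epsilon,\xi)$. By (4), (5) and Theorem 1,
$$
\tilde\theta^*-\hat\theta=A(\epsilon^*-R\hat\theta),\qquad\|R\hat\theta\|_2=O_p(n^{-\kappa}).
$$
Lemma 1 gives $\|A\xi\|_\infty=O_p(n^{-\eta}\sqrt{\log n})=o_p(b_n)$, so $\|\tilde\theta^*-\hat\theta\|_\infty=o_p(b_n)$. Also $\|\hat\theta-J\theta\|_\infty=o_p(b_n)$ by (8), because $\hat\theta=J\tilde\theta$ with probability tending to $1$. By (7), the event $\hat{\mathcal N}^*=\hat{\mathcal N}=\mathcal N$ has probability tending to $1$.

On this event $\hat\theta^*-\hat\theta=J(\tilde\theta^*-\hat\theta)$, so $W^*$ equals
$$
V^*=\|T(\epsilon^*-R\hat\theta)\|_\infty.
$$
Thus $\mathrm{Prob}^*(W^*\ne V^*)$ has expectation tending to $0$ and is $o_p(1)$.

Given $y$, the variable $G=\|T\xi\|_\infty$ still has distribution function $H$, and
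$$
\mathbf E^*|V^*-G|\le|\hat\sigma/\sigma-1|\,\mathbf EG+\|R\hat\theta\|_2=O_p\big(n^{-\alpha_\sigma}\sqrt{\log n}+n^{-\kappa}\big)=o_p(1/\sqrt{\log n}).
$$
Applying (3) and (10) conditionally on $y$ proves that $\sup_x|H^*(x)-H(x)|=o_p(1)$.

Finally, fix $0<a<\min(\alpha,1-\alpha)$. With probability tending to $1$ we have $\sup_x|H^*(x)-H(x)|<a$. In that case $H^*(c_{1-\alpha-a})<1-\alpha<H^*(c_{1-\alpha+a})$, and so
$$
c_{1-\alpha-a}\le c^*_{1-\alpha}\le c_{1-\alpha+a}.
$$
Theorem 2 now gives $\limsup_n|\mathrm{Prob}(W\le c^*_{1-\alpha})-(1-\alpha)|\le a$. Let $a\downarrow0$. ∎

## Appendix B: The order in condition (2)

This example supports Remark 2 and is not used above. Let $K=\lfloor\sqrt n\rfloor$ and $p=K+1$. Take $X=\sqrt nP$, where $P$ has the orthonormal columns given by $P_{lj}=\sqrt{2/n}\cos(\pi j(l-\frac12)/n)$, $1\le j\le p$. Use standard normal errors and
$$
\beta=\big(1,\dots,1,(n\log n)^{-1/2}\big)^\top,\qquad M=(I_K\ \ \mathbf 1),\qquad\rho_n=1,\qquad b_n=n^{-1/4}.
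$$
The left side of (2) equals $(n\log n)^{-1/2}$. All other assumptions, including 7.1), hold for large $n$ with $\eta=\delta=\alpha_p=\alpha_{\mathcal M}=1/2$, $\alpha_\theta=\nu_b=\alpha_\sigma=1/4$ and $m=8$.

Displays (7) to (9) do not use (2). They show that, with probability tending to $1$,
$$
W=\frac{d_1}{\tau_1}\max_{i\le K}|g_i-a_n|,\qquad g=P^\top\epsilon\sim N(0,I_p),\qquad a_n=e_1+\frac{(n\log n)^{-1/2}}{d_1}\sim\frac1{\sqrt{\log n}}.
$$
The function $H$ is the distribution function of the same expression with $a_n=0$.

Choose $x_n$ with $K\,\mathrm{Prob}(|g_1|>x_n)=1$. Then $x_n\sim\sqrt{\log n}$, so $a_nx_n\to1$. The normal tail asymptotics give $K\,\mathrm{Prob}(|g_1-a_n|>x_n)\to\cosh1$. At $x=d_1x_n/\tau_1$ we therefore have $\mathrm{Prob}(W\le x)\to\exp(-\cosh1)$, while $H(x)\to\exp(-1)$.
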